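\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{The Limits of Regularized and Distributionally Robust Sample Average
Approximation in Linear Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Yuan (2026) showed that, under a local expansion of the support function,
sample average approximation (SAA) attains the local minimax regret rate of a linear
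stochastic program, with a constant depending on dimension and geometry. We determine
how much of this dependence can be removed by changing the empirical objective. The data
are Gaussian, and the mean lies within Mahalanobis distance $M/\sqrt n$ of a known
center, with $M\ge2$. SAA may use any penalty that does not depend on the sample mean,
which includes divergence and Wasserstein robust optimization with a preset radius.
In the worst case over dimensions, feasible sets and centers, the best penalty loses a
factor of order exactly $M^2$ against the minimax regret. If the benchmark is evaluated
at $n/729$, which enlarges both its noise and its neighborhood, the worst-case loss has
order exactly $\log M$. No larger constant removes the logarithm, and neither does
data-driven selection among $e^{\sqrt M}$ penalties. For a fixed instance with local
exponent $\alpha$, the limiting loss as $n\to\infty$ is at most $C^\alpha\log M$. We
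construct instances where it is at least of order $\log M/\log\log M$ with $\alpha=1$,
and at least of order $M^2/\log^2M$ with $\alpha\asymp\log M$. These two separations also
hold on Kullback--Leibler neighborhoods of a Gaussian law. All examples have dimension
polynomial in $M$.

\noindent\textbf{MSC2020 subject classifications:} Primary 62C20, 90C15; secondary 90C17, 60G15.
\end{abstract}

\section{Introduction}

When sample average approximation (SAA) overfits, the usual remedy is to change its
objective. One adds a regularizer, restricts the feasible set, or takes a worst case
over distributions near the empirical one. We ask whether the best such change,
designed for the problem at hand, is as good as the best statistical procedure.

We consider the problem of maximizing $w^\top\E x$ over a compact convex set
$\Omega\subset\R^d$. \citet{YY} compare SAA with the minimax regret over means within
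distance $M/\sqrt n$ of a center $\mu$, and with the minimax regret over a
Kullback--Leibler (KL) ball of radius $M^2/(2n)$. Given a nonaffine local expansion of
the support function, SAA attains the optimal rate in the Gaussian experiment. Given
also an exponential moment, a truncated version attains it on the KL ball. The constants
depend on $d$, $\Omega$, $\mu$ and $M$, and growing dimension is left open.

A uniform constant is impossible for ordinary SAA. At a unique optimal vertex of a
polytope, for example, the local benchmark is eventually zero while SAA still makes
errors. This comparison is uneven, because the benchmark knows the center and SAA does
not. We therefore let the penalty depend on everything the benchmark knows. Any
remaining loss is then due to the form of the procedure. We find its exact worst-case order.

\subsection{Main contributions}

Write $R_{n,M}$ for the Gaussian local minimax regret and $R^\pen_{n,M}$ for the
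smallest maximal regret of a penalized SAA policy. The penalty may depend on the
problem and on the sample residuals, but not on the sample mean.

\paragraph{A quadratic loss at equal sample size.}
For $M\ge1$, every instance satisfies $R^\pen_{n,M}\le28M^2R_{n,M}$, by a policy that
ignores the data. This trivial guarantee has the best possible order. For large $M$ we
construct an instance in dimension $d\asymp M^2$ at which every penalty loses a factor
of order $M^2$.

\paragraph{A logarithmic loss after a constant change of scale.}
For every instance and $M\ge2$, SAA over a suitable convex subset of $\Omega$ has
maximal regret $O(\log M)\,R_{n/729,M}$. For every constant in place of $729$ and all
large $M$, there is a polytope at which every penalty loses a factor of order at least
$\log M$. This lower bound survives arbitrary data-driven selection among $e^{\sqrt M}$
penalties, so cross-validation on a grid of that size does not remove it.

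\paragraph{Fixed instances and KL neighborhoods.}
In the two preceding examples the center scales with $n$. We also treat fixed
$\Omega$ and $\mu$ with local scale $\varepsilon^\alpha$. The limiting loss is then
$O(27^\alpha\log M)$. It can be of order at least $\log M/\log\log M$ when $\alpha=1$,
and it can grow exponentially with $\alpha$ up to $\alpha\asymp\log M$. Both lower
bounds carry over to KL neighborhoods of a Gaussian law.

\paragraph{A modulus for growing dimension.}
The logarithmic upper bound uses the largest Jensen gap of the support function under
a bounded sub-Gaussian prior. Up to a constant change of scale, this quantity determines
$R_{n,M}$ within a factor $O(\log M)$, with no regularity assumption. The logarithm is
necessary for this modulus as well.

\subsection{Relation to existing literature}

\paragraph{Local optimality of SAA.}
The benchmarks, the Bayes representation and the KL limit that we use are due to
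\citet{YY}, the closest earlier work. Their finite-sample Proposition~3.4 uses a
two-point modulus, and its two sides differ by the factor $1/\Phi(-M)\ge e^{M^2/2}$.
\citet{Lam} shows that regularization and distributionally robust optimization (DRO)
do not improve on SAA in smooth fixed-dimensional problems, in the sense of asymptotic
stochastic dominance. \citet{JP} show that SAA can be suboptimal in finite samples for
smooth strongly convex problems. Suboptimality of particular formulations is proved by
\citet{AKL} for regularized risk minimization and by \citet{NK} for Wasserstein DRO in
regression. Our lower bounds hold for all penalties, chosen after the feasible set and
neighborhood are known, and come with upper bounds valid for every feasible set.

\paragraph{Universality of regularization.}
In online linear optimization over symmetric convex sets, some regularizer attains the
minimax regret within a logarithmic factor \citep{SST}, and indeed within a constant
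factor \citep{GSJ}. The corresponding constant-factor statement is false in our setting.
For a linear functional of a Gaussian mean in a convex set, affine estimators are nearly
minimax \citep{Donoho}. In the opposite direction, \citet{CM} show that convex penalties
can fail to reach the Bayes risk in high-dimensional regression. They too exploit
restrictions that convexity places on the estimator, for a different model and loss.

\paragraph{Sources of the techniques.}
We control posterior means by mutual information, following \citet{RZ}, in the vector
form stated by \citet{KC}. The latter paper also uses posterior means at successive noise
levels in place of chaining. Posterior sampling as a bound on Bayes regret is familiar
from \citet{RVR}. Our random list of decisions uses the change of measure behind
fractional covering numbers \citep{Chen}. The observation that an average of perturbed
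maximizers is a regularized maximizer appears in \citet{ALST}. Our tree example uses the
classical fact that a Gaussian mean can be detected at strengths where it cannot be
estimated \citep{IS}.

\subsection{Organization}
Section~\ref{sec:setup} defines the policies and benchmarks. Section~\ref{sec:upper}
gives the modulus and the upper bounds, and Section~\ref{sec:lower} gives the matching
examples. Section~\ref{sec:fixed} treats fixed instances and KL neighborhoods.
Section~\ref{sec:discussion} discusses the scope of the results. The proofs are in the
Supplement.

\section{Local Minimax Risk and Penalized SAA}\label{sec:setup}

\subsection{Problem setup}

Let $\Omega\subset\R^d$ be nonempty, compact and convex. Put
$f_*(z)=\max_{w\in\Omega}w^\top z$, and let $w_*(z)$ be a measurable maximizer. The
regret of $w$ under the mean $z$ is $f_*(z)-w^\top z$. We write $\|\cdot\|$ for the
Euclidean norm and $B_2(M)$ for the centered ball of radius $M$. The letters $c$ and
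$C$ denote positive universal constants.

We observe $x_1,\dots,x_n$ independently from $\N(\mu+\Sigma^{1/2}t/\sqrt n,\Sigma)$.
The center $\mu$, the matrix $\Sigma\succ0$ and the radius $M\ge1$ are known, and
$t\in B_2(M)$ is unknown. This is the matched ellipsoidal experiment of
\citet[Section~5.2]{YY}. Replacing $x_i$ by $\Sigma^{-1/2}x_i$ and $\Omega$ by
$\Sigma^{1/2}\Omega$ preserves regret and all policy classes below, so we take
$\Sigma=I_d$. The benchmark is
\begin{equation}\label{eq:R}
R_{n,M}=\inf_{\hat w}\sup_{t\in B_2(M)}
\E\bigl[f_*(\mu+t/\sqrt n)-\hat w^\top(\mu+t/\sqrt n)\bigr],
\end{equation}
where $\hat w$ ranges over all measurable policies with values in $\Omega$. The sample
mean $\bar x\sim\N(\mu+t/\sqrt n,I_d/n)$ is sufficient, so \eqref{eq:R} makes sense for
every real $n>0$. Decreasing $n$ increases both the noise and the set of possible means.

\subsection{Penalized policies}

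A \emph{penalized SAA policy} has the form
\begin{equation}\label{eq:pen}
\hat w\in\arg\max_{w\in\Omega}\{w^\top\bar x-p(w)\},
\end{equation}
where $p:\Omega\to(-\infty,\infty]$ is lower semicontinuous and not identically infinite.
The penalty need not be convex. It may depend on $\Omega,\mu,n,M$, on the residuals
$(x_i-\bar x)_{i\le n}$, and on external randomization. Under Gaussian sampling, $p$ is
then independent of $\bar x$ and its law does not depend on $t$.

The class contains norm and variance penalties, restriction to a closed subset, and
linear shrinkage of $\bar x$ toward $\mu$. It also contains every DRO formulation
$\max_w\inf_{Q\in\mathcal U}w^\top\E_Qx$ of finite value whose ambiguity set $\mathcal U$
is translated when the data are translated. Indeed, such an objective is $w^\top\bar x$
plus a function of $w$ and the residuals. Examples are divergence balls \citep{DGN} and
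Wasserstein balls without support constraints \citep{MEK} around the empirical law,
with a preset radius. Since regret is affine in $w$, our lower bounds also cover
averages of policies \eqref{eq:pen} with fixed weights, such as bagged SAA.

Let $R^\pen_{n,M}$ be \eqref{eq:R} with the infimum restricted to penalized policies.
To allow tuning, define $R^\sel_{n,M}$ by the following larger class. A policy solves
\eqref{eq:pen} for at most $e^{\sqrt M}$ penalties of the above kind and returns one of
the solutions, selected by an arbitrary function of the whole sample. Then
\[
R_{n,M}\le R^\sel_{n,M}\le R^\pen_{n,M}.
\]

\section{Upper Bounds for Arbitrary Geometry}\label{sec:upper}

\subsection{A sub-Gaussian optimization modulus}

Let $\mathcal S_M$ be the class of random vectors $T$ with values in $B_2(M)$ such that
$\E e^{v^\top(T-\E T)}\le e^{\|v\|^2/2}$ for all $v\in\R^d$. Define
\[
S_\mu(\varepsilon,M)=\sup_{T\in\mathcal S_M}
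\bigl\{\E f_*(\mu+\varepsilon T)-f_*(\mu+\varepsilon\E T)\bigr\},
\qquad L=14+\log_2\min\{M,\sqrt d\}.
\]
The expression in braces is the Bayes regret of a decision made with no data.

\begin{theorem}[A finite-sample modulus bound in every dimension]\label{thm:modulus}
For every $\Omega$, $\mu$, $n$ and $M\ge1$,
\[
\frac1L\,S_\mu\Bigl(\frac1{3\sqrt n},M\Bigr)\le R_{n,M}\le
S_\mu\Bigl(\frac5{\sqrt n},M\Bigr).
\]
\end{theorem}

The posterior mean of a sub-Gaussian prior is again sub-Gaussian. At noise level two,
it has at most a quarter of the prior's total variance. The logarithm counts how often
this step must be repeated before a two-point bound applies.

\subsection{What a penalty can achieve}

\begin{theorem}[Upper bounds for penalized SAA]\label{thm:upper}
For every $\Omega$, $\mu$, $n$ and $M\ge1$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The constant policy $w_*(\mu)$ has maximal regret at most $28M^2R_{n,M}$.
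\item There is a nonempty compact convex $\Omega'\subseteq\Omega$, depending on
$\mu,n,M$, such that SAA over $\Omega'$ has maximal regret at most $14L\,R_{n/729,M}$.
Regret is still measured against the optimum over $\Omega$.
\end{enumerate}
In particular, $R^\pen_{n,M}\le\min\{28M^2R_{n,M},\,14L\,R_{n/729,M}\}$.
\end{theorem}

Both bounds use penalties with values in $\{0,\infty\}$. The next section shows that
general penalties improve neither worst-case order.

\section{Limits of Penalized SAA}\label{sec:lower}

In this section the feasible sets do not depend on $n$, and the centers are
proportional to $n^{-1/2}$. The explanation after each theorem is informal. The
constructions are in Sections~\ref{app:code} and~\ref{app:tree}.

\subsection{A quadratic separation}

\begin{theorem}[Quadratic loss at equal sample size]\label{thm:quadratic}
For every $M\ge C$ and $n\ge1$, there are $d\le CM^2$, a compact convex
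$\Omega\subset\R^d$ and a center $\mu$ such that
\[
R^\pen_{n,M}\ge cM^2R_{n,M}>0.
\]
\end{theorem}

The instance has exponentially many decision directions that share a large common
component. A direction is profitable only when the mean is almost parallel to it, and
in that case it can be identified. When the mean lies along the common component, no
direction is profitable, but noise makes one of them look even better than a profitable
direction would. A good policy must act in the first situation and abstain in the
second. A penalized policy cannot do both, because it is a monotone map of $\bar x$.

\subsection{A logarithmic separation}

\begin{theorem}[The logarithm is necessary]\label{thm:log}
For every $\lambda\ge1$, $M\ge C\lambda^8$ and $n\ge1$, there are $d\le9M^8$, a polytope
$\Omega\subset\R^d$ and a center $\mu$ such that
\[
\min\bigl\{R^\sel_{n,M},\,S_\mu(n^{-1/2},M)\bigr\}
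\ge\frac{c\log M}{\lambda\log(2\lambda)}\,R_{n/\lambda^2,M}>0.
\]
\end{theorem}

Thus the factor $L$ in Theorems~\ref{thm:modulus} and~\ref{thm:upper} has the optimal
order, in terms of either $M$ or $d$, whatever constant change of scale is allowed.

A decision in this example is a path in a tree of depth $K\asymp\log M$. At each node it
chooses a sign vector, whose length grows geometrically with depth. A weak signal along
one path costs a penalized policy a constant at each level. A different policy can find
the node carrying the signal at one level by testing its energy, even though the signs
there cannot be estimated well. The identity of that node reveals all earlier signs,
so only the last level causes regret.

\section{Fixed Instances and KL Neighborhoods}\label{sec:fixed}

\subsection{Dependence on the local exponent}

We say that a fixed pair $(\Omega,\mu)$ has \emph{local exponent} $\alpha$ if, for every $t$,
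\begin{equation}\label{eq:expansion}
\varepsilon^{-\alpha}\{f_*(\mu+\varepsilon t)-f_*(\mu)-\varepsilon w_*(\mu)^\top t\}
\longrightarrow\psi(t)\qquad(\varepsilon\downarrow0),
\end{equation}
where $\psi$ is finite and not affine on $B_2(M)$. By \citet[Theorem~3.3]{YY},
$n^{\alpha/2}R_{n,M}$ then converges to a constant $V_M(\psi)\in(0,\infty)$.

\begin{theorem}[The limiting loss at a fixed instance]\label{thm:fixed}
In each statement, $\Omega$, $\mu$ and $M$ are fixed as $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item At every instance with local exponent $\alpha$,
\[
\limsup_{n\to\infty}\frac{R^\pen_{n,M}}{R_{n,M}}\le\min\{28M^2,\,14\cdot27^\alpha L\}.
\]
\item For every $M\ge C$, there is a polytope instance with local exponent $1$ and
$d\le9M^8$ such that
\[
\liminf_{n\to\infty}\frac{R^\sel_{n,M}}{R_{n,M}}\ge\frac{c\log M}{\log\log M}.
\]
\item For every $M\ge C$ and $\alpha\ge110$, there is an instance with local exponent
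$\alpha$ and $d\le CM^2$ such that
\[
\liminf_{n\to\infty}\frac{R^\pen_{n,M}}{R_{n,M}}\ge c\min\{e^{c\alpha},M^2/\alpha^2\}.
\]
\end{enumerate}
\end{theorem}

Taking $\alpha=C\log M$ in (iii) gives a loss of order at least $M^2/\log^2M$, which is
nearly linear in the dimension. In \citet{YY}, a large local exponent makes ordinary
SAA sensitive to rare outliers. Part (iii) shows that it also creates a difficulty with
Gaussian data, which no penalty in our class resolves.

\subsection{Consequences for distributional robustness}

Let $P=\N(\mu,I_d)$. Let $\mathcal R^{\mathrm{KL}}_{n,M}(P)$ be the minimax regret over
all laws $Q$ with $D_{\mathrm{KL}}(Q\|P)\le M^2/(2n)$. Define $W^\pen_{n,M}(P)$ and
$W^\sel_{n,M}(P)$ by restricting the policies to the two classes of Section~\ref{sec:setup}.

\begin{corollary}[Separation on KL neighborhoods]\label{cor:kl}
At the same instances, the lower bound of Theorem~\ref{thm:fixed}(ii) holds for
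$W^\sel_{n,M}(P)/\mathcal R^{\mathrm{KL}}_{n,M}(P)$, and that of
Theorem~\ref{thm:fixed}(iii) holds for $W^\pen_{n,M}(P)/\mathcal R^{\mathrm{KL}}_{n,M}(P)$.
Both remain true if $\bar x$ in \eqref{eq:pen} is replaced by the mean of the
observations truncated coordinatewise at $\log^2(n+1)$.
\end{corollary}

In particular, empirical KL-DRO does not attain the minimax regret on a KL ball within
a universal factor, even if its radius is selected from the data on a grid of
$e^{\sqrt M}$ values. Table~\ref{tab:summary} collects the bounds.

\begin{table}[ht]
\centering
\caption{Worst-case loss of the best penalty in the Gaussian experiment, up to
universal constants and for large $M$. Starred bounds also hold with selection.}
\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
Comparison & Upper bound & Lower bound\\
\midrule
Finite $n$, against $R_{n,M}$ & $M^2$ & $M^2$\\
Finite $n$, against $R_{n/729,M}$ & $\log M$ & $\log M$ ($*$)\\
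Fixed instance, $\alpha=1$ & $\log M$ & $\log M/\log\log M$ ($*$)\\
Fixed instance, $\alpha\ge110$ & $\min\{27^\alpha\log M,M^2\}$
 & $\min\{e^{c\alpha},M^2/\alpha^2\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

No choice of penalty makes the rate-optimality of SAA uniform over dimension and
geometry. In both of our constructions the better policy is simple. It screens decisions
with one half of the data and runs SAA on the remaining decisions with the other half.

The results have several restrictions. The upper bounds assume Gaussian data and a
known center, and we give no efficient way to compute $\Omega'$. The numerical constants
in the examples are poor, so the separations concern large $M$. We prove robustness to
selection only for the tree example, and do not claim it for the quadratic separation.
For fixed instances with $\alpha=1$, a factor $\log\log M$ remains between our bounds.

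\newpage
\begin{center}{\Large Supplement}\end{center}

\paragraph{Proof roadmap.}
Section~\ref{app:tools} fixes the scale and gives two reductions.
Section~\ref{app:upper} proves the modulus bound and applies it to SAA over a random
finite set. Sections~\ref{app:code} and~\ref{app:tree} analyze the two constructions,
and can be read independently. Section~\ref{app:fixed} derives the results for fixed instances.

\appendix

\section{Decision-Theoretic Tools}\label{app:tools}

\subsection{Normalization and standard facts}

Multiplying $\mu$ and $\bar x$ by $\sqrt n$ multiplies all regrets by $\sqrt n$. We may
therefore take the true mean to be $\mu+t$ and the observation to be $Y=t+G$.
Throughout, $G$ and $G'$ are independent standard Gaussian vectors. Put
\[
F(t)=f_*(\mu+t),\qquad \ell_t(w)=F(t)-w^\top(\mu+t),\qquad S(\sigma)=S_\mu(\sigma,M).
\]
Let $R(\sigma)$ be the minimax regret when $Y\sim\N(t,\sigma^2I)$ and
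$t\in B_2(\sigma M)$. It is the normalized version of $R_{n/\sigma^2,M}$.

A randomized policy has the same risk as its conditional mean given the data. Hence
policies may add noise to $Y$, and $R(\sigma)$ is nondecreasing. They may also
\emph{split} $Y$ into $Y_1=Y+\sigma G'$ and $Y_2=Y-\sigma G'$, which are independent
with law $\N(t,2\sigma^2I)$.

We use Gaussian concentration, the chi-square tail bound and the Sudakov--Fernique
inequality \citep{BLM}. In particular, for $\Lambda$-Lipschitz functions $h_1,\dots,h_N$,
\begin{equation}\label{eq:max}
\E\max_jh_j(G)\le\max_j\E h_j(G)+\Lambda\sqrt{2\log N}.
\end{equation}
Also, if $q\ge4\rho^{-2}\log N$, then $\R^q$ contains $N$ unit vectors with pairwise
inner products in $[-\rho,\rho]$. This follows by applying Hoeffding's inequality and a
union bound to normalized random sign vectors.

\subsection{Second differences}

\begin{lemma}\label{lem:second}
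If $x\pm h\in B_2(\sigma M)$, then
\[
\Delta(x,h):=F(x+h)+F(x-h)-2F(x)\le7\lceil\|h\|/\sigma\rceil^2R(\sigma).
\]
\end{lemma}

\begin{proof}
Every $w\in\Omega$ satisfies $\ell_{x+h}(w)+\ell_{x-h}(w)\ge\Delta(x,h)$. The minimum of
the two Gaussian densities integrates to $2\Phi(-\|h\|/\sigma)$. The uniform prior on
$x\pm h$ thus gives $R(\sigma)\ge\Phi(-\|h\|/\sigma)\Delta(x,h)$, as in
\citet[Proposition~3.4]{YY}. Since $\Phi(-1)>1/7$, the claim holds for $\|h\|\le\sigma$.
In general, put $k=\lceil\|h\|/\sigma\rceil$ and use
$\Delta(x,h)=\sum_{|j|<k}(k-|j|)\Delta(x+jh/k,h/k)$, whose weights sum to $k^2$.
\end{proof}

\subsection{Actions with known costs}\label{app:costs}

Our examples are described by a compact set $\mathcal A$ of pairs
$(b,a)\in[0,\bar b]\times\R^D$. In the \emph{reduced problem}, an action is a point
$(b,a)\in\conv\mathcal A$ and its payoff is $a^\top t-b$. Given $\lambda\ge1$, we realize
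this problem in dimension $D+1$ by
\[
\Omega=\conv\{(\eta b,a):(b,a)\in\mathcal A\},\qquad
\mu=(-1/\eta,0),\qquad\eta=1/(\bar b\lambda M).
\]
If all costs vanish, we omit the extra coordinate and take $\mu=0$.

At a perturbation $(t_0,t)\in B_2(\lambda M)$ the true payoff is
$a^\top t-b+\eta bt_0$. As the action varies, the last term stays in an interval of
length one. Thus $R(\lambda)$ is at most one plus the maximal regret of any policy for
the reduced problem with noise level $\lambda$ and $\|t\|\le\lambda M$.

For lower bounds take $t_0=0$, and absorb into the penalty both the cost and the noise
in the extra coordinate. The optimal value of \eqref{eq:pen} is then a finite convex
function $\phi(Y)$ of the remaining observation. The possibly random function $\phi$ is
independent of $Y$, and its law does not depend on $t$. The chosen action satisfies
\begin{equation}\label{eq:potential}
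\hat a(Y)\in\partial\phi(Y),\qquad\text{and}\qquad
\phi(y+h)-\phi(y)\le\max_{(b,a)\in\mathcal A}a^\top h\quad\text{for all }y,h.
\end{equation}

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:modulus}}

\emph{Lower bound.} By scaling, it suffices to prove $S(1)\le LR(3)$. Let
$T_0\in\mathcal S_M$ have mean $m$. With fresh standard Gaussian vectors $G_j$, define
\[
T_{j+1}=\E[T_j\mid T_j+2G_j],\qquad v_j=\E\|T_j-m\|^2.
\]
By Jensen's inequality each $T_j$ lies in $\mathcal S_M$, and its mean is $m$. Also
$v_0\le\min\{M^2,d\}$. The difference $\E F(T_j)-\E F(T_{j+1})$ is the Bayes regret of the
prior $T_j$ at noise level two, so it is at most $R(2)\le R(3)$.

Let $I_j$ be the mutual information between $T_j$ and $T_j+2G_j$. As in
\citet[Lemma~1]{KC}, consider the following function of this pair:
\[
(T_{j+1}-m)^\top(T_j-m)-\tfrac12\|T_{j+1}-m\|^2 .
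\]
Its mean under the joint law is $v_{j+1}/2$. Its exponential has mean at most one under
the product of the marginals. The Donsker--Varadhan inequality gives
\[
v_{j+1}/2\le I_j\le\E D_{\mathrm{KL}}\bigl(\N(T_j,4I)\,\|\,\N(m,4I)\bigr)=v_j/8.
\]
Hence $v_J\le1$ for $J=\lceil\log_2\min\{M,\sqrt d\}\rceil$. Since
$\E F(2m-T_J)\ge F(m)$ and $2m-T_J\in B_2(3M)$, Lemma~\ref{lem:second} yields
\[
\E F(T_J)-F(m)\le\E\Delta(m,T_J-m)\le7\,\E(1+\|T_J-m\|/3)^2R(3)\le13R(3).
\]
Adding the $J$ preceding differences gives $S(1)\le(J+13)R(3)\le LR(3)$.

\emph{Upper bound.} By \citet[Lemma~3.1]{YY}, $R(1)$ is the supremum of the Bayes regrets
over priors $\pi$ on $B_2(M)$. Let $T\sim\pi$ and $Y=T+G$. Draw $T'$ from the posterior,
conditionally independently of $T$ given $Y$. Put $w'=w_*(\mu+T')$ and
$W=\E[G\mid T,T']$. The pairs $(T',Y)$ and $(T,Y)$ have the same law, so $Y-T'$ is
centered and independent of $T'$. The Bayes regret is therefore at most
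\[
\rho:=\E\ell_T(w')=\E\,w'^\top(T'-T)=\E\,w'^\top G=\E\,w'^\top W.
\]
It follows that $\E F(T+2W)\ge\E\,w'^\top(\mu+T+2W)=\E F(T)+\rho$.

We claim that $\|W\|\le2M$. Let $\varphi$ be the standard Gaussian density,
$p_\pi=\pi*\varphi$ and $m(y)=\E[T\mid Y=y]$, so that $\nabla\log p_\pi(y)=m(y)-y$. Given
$(T,T')=(t,t')$, the density of $Y$ is proportional to
$\varphi(y-t)\varphi(y-t')/p_\pi(y)$. It has Gaussian tails, and the gradient of its
logarithm is $-(y-t)+t'-m(y)$. This gradient has mean zero. Thus
$W=T'-\E[m(Y)\mid T,T']$, which proves the claim.

Given $T$, the vector $W$ is a conditional expectation of a standard Gaussian vector.
The conditional law of $(T+2W)/5$ therefore belongs to $\mathcal S_M$ and has mean $T/5$.
Hence $\rho\le S(5)$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

For (i), Lemma~\ref{lem:second} gives
$\ell_t(w_*(\mu))\le\ell_t(w_*(\mu))+\ell_{-t}(w_*(\mu))=\Delta(0,t)\le28M^2R(1)$.
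For (ii), put $r=R(3)$. If $r=0$, then (i) suffices. Assume $r>0$.

\emph{Step 1: a random finite set.} Choose a policy $\delta$ with maximal regret at most
$2r$ at noise level one. For $t\in B_2(M)$, the event $\{\ell_t(\delta(Y))\le4r\}$ has
probability at least $1/2$ under $\N(t,I)$. The likelihood ratio with respect to $\N(0,I)$
has second moment $e^{\|t\|^2}$. By Cauchy--Schwarz, the event has probability at least
$e^{-M^2}/4$ under $\N(0,I)$.

Let $N=\lfloor e^{4M^2}\rfloor$, and apply $\delta$ to $N-1$ independent standard Gaussian
vectors. Let $A$ consist of $w_*(\mu)$ and those outputs $w$ for which $\ell_s(w)\le4r$
for some $s\in B_2(M)$. For such $w,s$ and any $t\in B_2(M)$, Lemma~\ref{lem:second} gives
\begin{equation}\label{eq:crude}
\ell_t(w)\le\ell_t(w)+\ell_{2s-t}(w)=2\ell_s(w)+\Delta(s,t-s)\le36M^2r.
\end{equation}
This also covers $w_*(\mu)$, with $s=0$. For fixed $t$, the probability that
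$\min_A\ell_t>4r$ is at most $\exp\{-(N-1)e^{-M^2}/4\}\le M^{-2}$. Thus
\begin{equation}\label{eq:approx}
\E_A\min_{w\in A}\ell_t(w)\le40r .
\end{equation}

\emph{Step 2: SAA over the finite set.} Fix $A$ and $t$. Let $w^\circ$ minimize $\ell_t$
over $A$, and let $\hat w$ maximize $w^\top(\mu+t+G)$ over $A$. Put
$p_w=\mathbb P(\hat w=w)$ and, when $p_w>0$, $m_w=\E[G\mid\hat w=w]$. Jensen's inequality
gives $p_we^{v^\top m_w}\le e^{\|v\|^2/2}$ for all $v$, so $\|m_w\|^2\le2\log(1/p_w)$.

Let $\mathcal E=\{p_{\hat w}\ge N^{-2}\}$ and $W=m_{\hat w}\mathbb I_{\mathcal E}$. Then
$\mathbb P(\mathcal E^c)\le1/N\le M^{-2}$ and $\|W\|\le4M$. Optimality of $\hat w$ gives
$X:=\ell_t(\hat w)-\ell_t(w^\circ)\le(\hat w-w^\circ)^\top G$. Conditioning on $\hat w$,
we obtain $X\le(\hat w-w^\circ)^\top m_{\hat w}$. On $\mathcal E$, therefore,
\[
\ell_{t+2W}(w^\circ)\ge(\hat w-w^\circ)^\top(\mu+t+2W)\ge-X+2X=X.
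\]
Let $\xi$ be an independent uniform sign. Since
\[
\E e^{\xi v^\top W}\le\E\cosh(v^\top m_{\hat w})\le\E\cosh(v^\top G)=e^{\|v\|^2/2},
\]
we have $(t+2\xi W)/9\in\mathcal S_M$. Regret is nonnegative, so
\[
\E X\mathbb I_{\mathcal E}\le2\E\ell_{t+2\xi W}(w^\circ)\le2S(9)+2\ell_t(w^\circ).
\]
Using \eqref{eq:crude} on $\mathcal E^c$ gives
$\E\ell_t(\hat w)\le3\ell_t(w^\circ)+2S(9)+36r$. By \eqref{eq:approx} and
Theorem~\ref{thm:modulus}, the average over $A$ is at most
$156r+2LR(27)\le14LR(27)$.

\emph{Step 3: removing the randomness.} The function
$z\mapsto\E_A\max_{w\in A}w^\top z$ is sublinear and at most $f_*$. It is thus the support
function of a nonempty compact convex $\Omega'\subseteq\Omega$. The average over $A$ of
the maximizers at $z$ is a subgradient of this function. For almost every $z$ it is
therefore the unique maximizer over $\Omega'$. Since regret is affine in the action, SAA
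over $\Omega'$ obeys the bound of Step~2.\qed

\section{Construction for the Quadratic Separation}\label{app:code}

\subsection{The instance}

Let $N=\lceil e^{9M^2/128}\rceil$, so that $\sqrt{2\log N}=(3/8+o(1))M$ as $M\to\infty$.
In dimension $D=1+\lceil10^4\log N\rceil$, choose unit vectors $z_1,\dots,z_N$
orthogonal to $e_1$, with $|z_i^\top z_j|\le1/50$ for $i\ne j$. For large $M$ we have
$D\le800M^2$. Put
\[
\theta_i=\tfrac45e_1+\tfrac35z_i,\qquad\kappa=1/5000,\qquad\beta=1-\kappa .
\]
We use either of two convex profiles, shown with their conjugates on $s\ge0$:
\begin{align}
g(x)&=\tfrac12(x-\beta M)_+^2,& g^*(s)&=\beta Ms+s^2/2;\label{eq:g1}\\
g(x)&=x_+^\alpha/\alpha,& g^*(s)&=s^{\alpha^\star}/\alpha^\star,\qquad
\alpha\ge110,\ \alpha^\star=\alpha/(\alpha-1).\label{eq:g2}
\end{align}
Let $s_0=g'(M)$, and let $H$ be the Lipschitz constant of $g'$ on $(-\infty,M]$. Thus
$H=1$ in \eqref{eq:g1} and $H=(\alpha-1)M^{\alpha-2}$ in \eqref{eq:g2}. In both cases,
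direct calculation gives
\begin{equation}\label{eq:gfacts}
Ms_0\ge g(M),\qquad g(0.9M)\le\frac\kappa{20}g(M),\qquad
(g^*)''\ge\frac{g(M)}{2s_0^2}\ \text{ on }(0,2s_0].
\end{equation}
For any $\bar s\ge s_0$, let
$\mathcal A=\{(g^*(s),s\theta_i):0\le s\le\bar s,\ i\le N\}$. The optimal payoff at
$t\in B_2(M)$ is $g(\max_i\theta_i^\top t)$.

\begin{lemma}\label{lem:code}
For $M\ge C$, consider the reduced problem with $Y\sim\N(t,I)$ and $t\in B_2(M)$. Some
policy with $s\le s_0$, not depending on $\bar s$, has maximal regret at most
$H+g(\beta M)+g(M)/M^2$. Every policy satisfying \eqref{eq:potential} has maximal regret
at least $\kappa^2g(M)/64$.
\end{lemma}

\begin{proof}
\emph{A two-stage policy.} Split $Y$ into $Y_1,Y_2$. Let $\hat\imath$ maximize
$z_i^\top Y_1$, put $\hat x=\min\{\theta_{\hat\imath}^\top Y_2,M\}$, and choose direction
$\hat\imath$ with $s=g'(\hat x)$. With $x=\theta_{\hat\imath}^\top t\le M$, the payoff is
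\[
g(\hat x)+g'(\hat x)(x-\hat x)\ge g(x)-H(x-\hat x)^2/2 .
\]
Its expectation given $Y_1$ is at least $g(x)-H$. If $\max_i\theta_i^\top t\le\beta M$,
the regret is thus at most $H+g(\beta M)$.

Otherwise, let $i$ attain the maximum. Then $\|t-M\theta_i\|^2\le2\kappa M^2=(M/50)^2$.
Hence $z_i^\top t\ge0.58M$, while $z_j^\top t\le0.032M$ for $j\ne i$. Write
$Y_1=t+\sqrt2G$, and note that $3\sqrt2/8<0.531$. By \eqref{eq:max} and Gaussian
concentration, outside an event of probability $2e^{-cM^2}\le M^{-2}$,
\[
\sqrt2\max_jz_j^\top G\le0.54M,\qquad\sqrt2z_i^\top G\ge-0.005M.
\]
These inequalities force $\hat\imath=i$. The regret is therefore at most $H+g(M)/M^2$.

\emph{Regret of inaccurate actions.} Put $t^0=Me_1$ and $t^i=M\theta_i$. By convexity of
$g^*$, every $(b,a)\in\conv\mathcal A$ satisfies $a=s\theta$ and $b\ge g^*(s)$ for some
$s\ge0$ and $\theta\in\conv\{\theta_1,\dots,\theta_N\}$.

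Suppose $\|a\|\ge\kappa s_0$. Then $s\ge\kappa s_0$. By the Fenchel--Young inequality and
\eqref{eq:gfacts}, the regret at $t^0$ is at least
\[
g^*(s)-0.8Ms\ge0.1Ms-g(0.9M)\ge\kappa g(M)/20\ge\kappa^2g(M)/16.
\]
Suppose instead $\|a-s_0\theta_i\|\ge\kappa s_0$. Since $\|\theta\|\le1$, the regret at
$t^i$ is at least
\[
\{g(M)+g^*(s)-Ms\}+\tfrac12Ms\|\theta-\theta_i\|^2 .
\]
The first term is convex in $s$, with minimum zero at $s_0$. If $|s-s_0|\ge\kappa s_0/2$,
it is at least $\kappa^2g(M)/16$ by \eqref{eq:gfacts}. If not, then $s\ge s_0/2$ and
$\|\theta-\theta_i\|\ge\kappa/2$, and the second term is at least $\kappa^2g(M)/16$.

\emph{Monotonicity.} Let $I$ maximize $z_i^\top G$. Couple two experiments by
\[
Y=t^0+G,\qquad Y'=t^I+G',
\]
using the same $\phi$ in both, independent of $(G,G')$. We have
\[
\theta_I^\top(Y'-Y)=\tfrac15M+\theta_I^\top G'-\tfrac45e_1^\top G-\tfrac35\max_iz_i^\top G.
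\]
Sudakov--Fernique comparison with independent Gaussians gives
$\E\max_iz_i^\top G\ge\sqrt{49/50}\,(3/8+o(1))M$, which exceeds $0.37M$ for large $M$.
By concentration and $D\le800M^2$, with probability at least $1/2$,
\[
\theta_I^\top(Y'-Y)\le-M/50,\qquad\|Y'-Y\|\le50M .
\]
Subgradients are monotone, so $(\hat a(Y')-\hat a(Y))^\top(Y'-Y)\ge0$. On the displayed
event this implies
\[
\|\hat a(Y')-s_0\theta_I\|+\|\hat a(Y)\|\ge s_0/2500=2\kappa s_0 .
\]
The two realized regrets then sum to at least $\kappa^2g(M)/16$. Each has expectation at
most the maximal regret, because $Y'\sim\N(t^I,I_D)$ given $I$ and $\phi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quadratic}}

Use \eqref{eq:g1} with $\bar s=s_0$, and apply Section~\ref{app:costs} with $\lambda=1$.
Here $H=1$, $g(\beta M)=0$ and $g(M)=\kappa^2M^2/2$. Lemma~\ref{lem:code} gives
$R(1)\le3$, while every penalized policy has maximal regret at least $cM^2$. Positivity
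of $R(1)$ follows from Theorem~\ref{thm:upper}(i).\qed

\section{Construction for the Logarithmic Separation}\label{app:tree}

\subsection{The instance}

Fix $\lambda\ge1$, $0<\tau\le1/40$ and $0\le\gamma\le\tau$. Put
$B=\lceil2^{13}(\lambda/\tau)^4\rceil$, assume $M\ge B^2$, and define
\[
K=\lfloor\log_BM\rfloor,\qquad m_k=B^{K+k}\quad(1\le k\le K).
\]
Then $M<m_k\le M^2$ and $\sum_{j\le k}m_j\le2m_k$.

A \emph{path} is $u=(u_1,\dots,u_K)$ with $u_k\in\{\pm1\}^{m_k}$. Its \emph{node} at
level $k$ is $v_k=(u_1,\dots,u_{k-1})$. There are at most $e^{2m_k/B}\le e^{M^2}$ nodes
at level $k$. With $q=\lceil4M^6\rceil$, assign to each node a unit vector $z_v\in\R^q$,
so that $|z_v^\top z_{v'}|\le M^{-2}$ for distinct nodes at the same level.

A parameter $t$ consists of matrices $t^{(k)}\in\R^{m_k\times q}$, $k\le K$, with the
Frobenius inner product. Its dimension $D$ satisfies $D+1\le9M^8$. For a node $v$ at
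level $k$, write $t_v=t^{(k)}z_v$, and use the same notation for observations and noise.

The set $\mathcal A$ has one action for each path $u$ and each $J\subseteq\{1,\dots,K\}$.
Its cost is $b=\gamma|J|$. The $k$th block of $a$ is $u_kz_{v_k}^\top/m_k$ if $k\in J$,
and zero otherwise. Thus
\begin{equation}\label{eq:payoff}
a^\top t-b=\sum_{k\in J}\Bigl(\frac{u_k^\top t_{v_k}}{m_k}-\gamma\Bigr),
\qquad\|a\|^2\le\sum_k\frac1{m_k}\le\frac2M .
\end{equation}

\subsection{A policy that tests energies}

\begin{lemma}\label{lem:treeupper}
With the realization of Section~\ref{app:costs}, $R(\lambda)\le K(\tau-\gamma)+4\lambda$.
\end{lemma}

\begin{proof}
Let $\|t\|\le\lambda M$, and split the observation into $Y_1,Y_2$, with variance
$\sigma^2=2\lambda^2$. \emph{Flag} a node $v$ at level $k$ if
$\|(Y_1)_v\|^2\ge(\sigma^2+\tau^2/2)m_k$. Let $\mathcal A'$ contain the actions $(u,J)$
such that $v_k$ is flagged for every $k\in J$. Return a maximizer of $a^\top Y_2-b$ over
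$\mathcal A'$.

\emph{Accuracy of the tests.} Let $\mathcal E$ be the event that, at each level $k$,
every node with $\|t_v\|^2\ge\tau^2m_k$ is flagged and no node with
$\|t_v\|^2\le\tau^2m_k/4$ is flagged. The test statistic is stochastically increasing in
$\|t_v\|$, so it suffices to bound the error at these two boundary values. There, an
error requires one of $2\sigma t_v^\top G_v$ and $\sigma^2(\|G_v\|^2-m_k)$ to have
absolute value at least $\tau^2m_k/8$. We use the Gaussian tail bound and
$\mathbb P(|\chi^2_m-m|\ge xm)\le2e^{-mx^2/8}$ for $0<x<1$. They bound the error
probability at one node by
\[
4\exp\{-m_k\tau^4/(512\sigma^4)\}\le4e^{-4m_k/B}.
\]
Since $m_k/B\ge\sqrt M$, a union bound gives $\mathbb P(\mathcal E^c)\le4Ke^{-2\sqrt M}$.
By \eqref{eq:payoff}, regret never exceeds $M^2$. As $M\ge2^{26}$, the event
$\mathcal E^c$ contributes at most one to the expected regret.

\emph{Few nodes are flagged.} Work on $\mathcal E$, and suppose that
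$\lfloor M^2\rfloor$ nodes at level $k$ are flagged. The Gram matrix of their vectors
$z_v$ has operator norm at most two. Summing over these nodes,
\[
\lfloor M^2\rfloor\tau^2M/4\le\sum_v\|t^{(k)}z_v\|^2\le2\lambda^2M^2 .
\]
This is impossible, because $8(\lambda/\tau)^2\le B\le\sqrt M$. Hence at most
$KM^2\le M^3$ nodes are flagged in total.

\emph{The second stage.} On $\mathcal E$, each unflagged level contributes at most
$\tau-\gamma$ to \eqref{eq:payoff}. Removing these levels from an optimal action shows
that $\mathcal A'$ contains an action with regret at most $K(\tau-\gamma)$. Given $Y_1$,
the further expected loss from using $Y_2$ is at most
$\sigma\E\max_{\mathcal A'}a^\top G$.

Group the nonzero actions of $\mathcal A'$ by the set $J$ and the flagged node $v_k$,
where $k=\max J$. This node determines $u_1,\dots,u_{k-1}$, so within a group the action
varies only through $u_k$. The expected maximum of $a^\top G$ over a group is therefore
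$\E\|G_{v_k}\|_1/m_k=\sqrt{2/\pi}$. Counting the zero action, there are at most
$1+2^KM^3\le1+M^4$ groups. By \eqref{eq:max} and \eqref{eq:payoff},
\[
\E\max_{\mathcal A'}a^\top G\le\sqrt{2/\pi}+2\sqrt{\log(1+M^4)/M}\le1.
\]
The regret in the reduced problem is thus at most $K(\tau-\gamma)+\sqrt2\lambda+1$. The
realization adds at most one.
\end{proof}

\subsection{Penalized policies lose at every level}

\begin{lemma}\label{lem:treelower}
At noise level one, every policy that selects among at most $e^{\sqrt M}$ penalized
solutions has maximal regret at least $K/20$ over $B_2(M)$. Moreover, $S(1)\ge K/20$.
\end{lemma}

\begin{proof}
Generate a random path recursively by $u_k=\operatorname{sign}(G_{v_k})$. The blocks of
$G$ are independent, so $u_k$ is uniform and independent of the first $k-1$ blocks. It
follows that $T:=\E[G\mid u]/5$ has blocks
\[
T^{(k)}=\tfrac15\sqrt{2/\pi}\;u_kz_{v_k}^\top .
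\]
Thus $\|T\|\le M$ and $\E T=0$, and Jensen's inequality gives $T\in\mathcal S_M$. Using
all levels of $u$ shows that the optimal payoff at $T$ is at least
$K(\frac15\sqrt{2/\pi}-\frac1{40})\ge0.134K$. The optimal payoff at $0$ is zero, which
proves the bound on $S(1)$.

Use $T$ as a prior, with observation $Y=T+G'$. Condition on the convex functions
$\phi_j$ in \eqref{eq:potential} that correspond to the listed penalties. They are
$\sqrt{2/M}$-Lipschitz. Subtract constants so that $\E\phi_j(G')=0$. Costs are
nonnegative, so the payoff of any selected solution is at most
\[
\max_j\hat a_j(Y)^\top T\le\max_j\phi_j(G'+2T)+\max_j\{-\phi_j(G'+T)\}.
\]
We bound the two expectations. Put $\epsilon=2M^{-1/4}$, which is the last term of
\eqref{eq:max} for $\Lambda=\sqrt{2/M}$ and $\log N=\sqrt M$.

First, \eqref{eq:max} and the count of nodes give
\[
\E\max_{\mathcal A}a^\top G\le\sum_k\E\max_{v\text{ at level }k}\frac{\|G_v\|_1}{m_k}
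\le K\bigl(\sqrt{2/\pi}+2/\sqrt B\bigr)\le K .
\]
Let $\nu=\sqrt{29/25}\le1.08$. By \eqref{eq:potential}, $\E\phi_j(\nu G')\le0.08K$. The
function $\max_j\phi_j$ is convex, and $G'+2G/5$ has the law of $\nu G'$. Conditional
Jensen's inequality and \eqref{eq:max} therefore give
\[
\E\max_j\phi_j(G'+2T)\le\E\max_j\phi_j(\nu G')\le0.08K+1.08\epsilon .
\]

Second, let $\bar a_j=\E\nabla\phi_j(G')$. Then $\|\bar a_j\|\le\sqrt{2/M}$, and
$\E\phi_j(G'+t)\ge\bar a_j^\top t$ for every $t$. Apply \eqref{eq:max} given $T$, and then
Jensen's inequality and \eqref{eq:max} again:
\[
\E\max_j\{-\phi_j(G'+T)\}\le\E\max_j(-\bar a_j^\top T)+\epsilon\le1.2\epsilon .
\]
The Bayes regret of the policy is thus at least $0.054K-2.28\epsilon$. Since
$M\ge B^2\ge2^{26}40^8$, we have $2.28\epsilon<0.001$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}

Take $\gamma=\tau=1/40$. Then $B\le C\lambda^4$ and $K\ge c\log M/\log(2\lambda)$.
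Lemma~\ref{lem:treeupper} gives $R(\lambda)\le4\lambda$, and Lemma~\ref{lem:treelower}
gives both lower bounds. Finally, $R(\lambda)\ge R(1)>0$ by
Theorem~\ref{thm:upper}(i).\qed

\section{Proofs for Fixed Instances}\label{app:fixed}

\subsection{Proof of Theorem~\ref{thm:fixed}}

(i) The convergence $n^{\alpha/2}R_{n,M}\to V_M(\psi)$ extends to real $n$ by
monotonicity. Thus $R_{n/729,M}/R_{n,M}\to27^\alpha$, and Theorem~\ref{thm:upper} applies.

(ii) Use the tree with $\lambda=1$, $\gamma=0$ and $\tau=1/\log M$. For large $M$ we have
$\tau\le1/40$, $M\ge B^2$, $K\tau\le1$ and $K\ge c\log M/\log\log M$. All costs vanish, so
$\mu=0$. With $w_*(0)=0$, \eqref{eq:expansion} holds with $\alpha=1$ and the nonaffine
limit $\psi=f_*$. Lemmas~\ref{lem:treeupper} and~\ref{lem:treelower} give
$\sqrt nR_{n,M}\le5$ and $\sqrt nR^\sel_{n,M}\ge K/20$ for every $n$.

(iii) With the vectors of Section~\ref{app:code} and the profile \eqref{eq:g2}, put
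\[
\Omega=\conv\{(g^*(s),s\theta_i):0\le s\le1,\ i\le N\},\qquad\mu=(-1,0).
\]
Let $\varepsilon=n^{-1/2}$, and write the amplitude as $\varepsilon^{\alpha-1}s$. The
payoff under the mean $\mu+\varepsilon(t_0,t)$ is
\[
\varepsilon^\alpha\{s\theta_i^\top t-(1-\varepsilon t_0)g^*(s)\},
\qquad0\le s\le\bar s=\varepsilon^{1-\alpha}.
\]
For bounded $(t_0,t)$ and small $\varepsilon$, its maximum is
$\varepsilon^\alpha(1-\varepsilon t_0)^{1-\alpha}g(\max_i\theta_i^\top t)$. Since
$w_*(\mu)=0$, the instance has local exponent $\alpha$.

At $t_0=0$ this is the reduced problem multiplied by $\varepsilon^\alpha$, and penalized
policies satisfy \eqref{eq:potential} for the same reason as in Section~\ref{app:costs}.
Lemma~\ref{lem:code} gives $n^{\alpha/2}R^\pen_{n,M}\ge\kappa^2g(M)/64$ for large $n$.
The two-stage policy has $s\le s_0$, so the effect of $t_0$ on its normalized regret
vanishes uniformly. Since $H\le\alpha^2g(M)/M^2$ and
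$g(\beta M)\le e^{-\kappa\alpha}g(M)$,
\[
\lim_{n\to\infty}n^{\alpha/2}R_{n,M}\le g(M)\bigl(2\alpha^2/M^2+e^{-\kappa\alpha}\bigr).
\]
Dividing the two bounds proves (iii).\qed

\subsection{Proof of Corollary~\ref{cor:kl}}

\citet[Theorem~5.2(ii)]{YY} prove that
$n^{\alpha/2}\mathcal R^{\mathrm{KL}}_{n,M}(P)\to V_M(\psi)$ whenever
\eqref{eq:expansion} holds and $P$ has mean $\mu$, covariance $I_d$ and a moment
generating function finite near zero. Hence $\mathcal R^{\mathrm{KL}}_{n,M}(P)/R_{n,M}\to1$.
The KL ball contains $\N(\mu+t/\sqrt n,I_d)$ for every $t\in B_2(M)$. Thus
$W^\pen_{n,M}(P)\ge R^\pen_{n,M}$ and $W^\sel_{n,M}(P)\ge R^\sel_{n,M}$, which proves the
first assertion.

Under these Gaussian laws and for large $n$, truncation changes some observation with
probability at most $2nd\exp\{-\log^4(n+1)/8\}$. This is $o(n^{-\alpha/2})$, and regret is
uniformly bounded under these laws. The same lower bounds therefore hold for the
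truncated mean.\qed

\end{document}
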